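# How Long Does the Price of Conservativeness Last?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conservative online learner must keep its cumulative loss within a factor $1+\alpha$ of that of a default parameter at every round. For curved losses, the bound of the Conservative Projection meta-algorithm charges an additive regret of order $\alpha^{-2}$ for this requirement. We determine the unavoidable charge, namely the increase of the minimax regret for a known horizon $T$, in a family of one-dimensional strongly convex games and for the square loss on the unit ball of any dimension. Suppose that the default is the centre of the domain and $T\ge1/\alpha$. For the square loss the price is $\ln^+\frac{1}{\alpha\ln T}+O(1)$, and it is exactly zero if and only if $T$ reaches a threshold $e^{(1+o(1))/\alpha}$. For the one-dimensional logistic loss it is $\ln(1/\alpha)+O(1)$ at every such horizon. For the one-dimensional square loss with any other interior default, it settles at an explicit multiple of $\ln(1/\alpha)$, up to a constant. By contrast, one-dimensional linear losses with a central default pay nothing once $T\ge\alpha^{-2}$. The lower bounds for the central default rest on a ballot inequality that exploits the constraint at all rounds.

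**Keywords:** online learning · conservativeness · minimax regret

## 1 Introduction

Replacing a deployed model with an online learner is risky, since the learner may perform poorly before it has seen enough data. Bernasconi-de-Luca, Vittori, Trovò and Restelli [2] formalized this concern as *Conservative Online Convex Optimization* (COCO), in which the learner's loss may never exceed $1+\alpha$ times that of a default parameter. Their Conservative Projection (CP) algorithm adds a term of order $\alpha^{-2}$ to the regret bound of its subroutine, whether that bound grows as $\sqrt T$ or as $\log T$. Their only lower bound concerns $\alpha\le0$.

The analysis of CP treats conservativeness as a start-up cost, since the constraint becomes inactive after about $\alpha^{-2}$ rounds. One might therefore expect a learner that knows its horizon to recover this cost over a somewhat longer run. We show that this is true for linear losses and false for the square and logistic losses, the two losses used in the main experiments of [2].

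We call the increase of the minimax regret caused by the constraint its *price*, and we write $\ln^+x=\max\{\ln x,0\}$. The contributions are:

- **A formula for the price (Theorem 1).** Consider one-dimensional games whose curvature profile, defined in Section 3, has a maximum of order $k\in[1,\infty]$ at the default. For $T\ge1/\alpha$ the price is
$$\ln^+\frac{1}{\alpha(\ln T)^{2/k}}+O(1).$$
The square loss has $k=2$ and the logistic loss has $k=\infty$.
- **An exact threshold (Theorem 2).** For the square loss on the unit ball of any dimension, with the default at the centre, we identify the horizons at which the price is zero. They start at $e^{(1+o(1))/\alpha}$.
- **Permanence (Theorem 3).** If $k<\infty$ and the default is an interior point other than the maximizer of the profile, the price is $\lambda^{-1}\ln(1/\alpha)+O(1)$ at all sufficiently long horizons, for an explicit $\lambda$.

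In these games, the formulas say exactly how far the additive term in [2, Theorem 4] can be lowered, up to a constant. The upper bounds use the horizon. The lower bounds hold whether or not it is known.

## 2 Background

Trade-offs between the regret to a default and the regret to the best action are studied in [4,7,8]. More recently, [6] pursues constant regret to a baseline in the experts setting, and [15] obtains additively sharp trade-offs for one-dimensional linear losses, building on Cover [3]. These works give the learner an additive allowance, or constrain only the last round. In COCO the allowance starts at zero and grows with time. We know of no earlier work that determines how its price depends on the horizon.

The constraint comes from conservative bandits [13]. In the stochastic case, the lower bound of [13] uses only the last round and nearly matches the upper bound for the anytime constraint. In our curved games the two constraints behave very differently.

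Several of our tools are classical. We use Vovk's Aggregating Algorithm [11] and the curvature criterion of Haussler, Kivinen and Warmuth [5]. Protecting one expert by giving it most of the prior weight is folklore. The unconstrained minimax regret is known for the square loss, from Takimoto and Warmuth [10], and for the logarithmic loss [14]. Our lower bounds use stochastic adversaries in the spirit of [1], stopping arguments from sequential analysis [12], and the cycle lemma behind ballot theorems [9].

## 3 Problem Formulation

At round $t\le T$ the learner selects $\theta_t\in\Theta$ and then observes a convex loss $f_t\ge0$. Given a default $\tilde\theta$, let $L_t=\sum_{s\le t}f_s(\theta_s)$ and $\tilde L_t=\sum_{s\le t}f_s(\tilde\theta)$. An algorithm is *conservative* if, on every loss sequence,
$$L_t\le(1+\alpha)\tilde L_t\qquad\text{for all }t\le T.\tag{1}$$
Its regret is $R_T=L_T-\min_{u\in\Theta}\sum_{t\le T}f_t(u)$. Throughout, $\alpha\in(0,1]$ and $T\ge3$.

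**Definition 1.** *Let $V_T$ be the infimum of the worst-case regret over all algorithms, and $V_T(\alpha)$ the infimum over conservative ones. The* price of conservativeness *is $\Pi_T(\alpha):=V_T(\alpha)-V_T\ge0$.*

We consider deterministic algorithms. Replacing a random parameter by its mean does not increase a convex loss, so the lower bounds also cover randomized algorithms whose regret and constraint are measured in expectation.

Our games have $\Theta=[-b,b]$ and
$$f_t(\theta)=\ell-g_{y_t}(\theta),\qquad g_y(\theta):=y\theta-\psi(\theta),\qquad y_t\in[-1,1].$$
The offset $\ell$ is such that all losses lie in some interval $[0,\epsilon_u]$, and the smallest possible loss $\mu$ of the default is positive. All lower bounds use only *sign sequences*, those with $y_t\in\{-1,1\}$.

Write $S_t=\sum_{s\le t}y_s$ and $m_t=S_t/t$. The *gain* of the algorithm is $W_t=\sum_{s\le t}g_{y_s}(\theta_s)$, and that of a fixed parameter is $W_t(u)=uS_t-t\psi(u)$. With $\varphi(m):=\max_{u\in\Theta}g_m(u)$, the regret after $t$ rounds is
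$$R_t=t\varphi(m_t)-W_t.$$
If $\tilde\theta=0$ and $\psi(0)=0$, then $\mu=\ell$ and (1) reads $W_t\ge-\alpha\mu t$.

As a point of comparison, Cover's strategy [3] settles the linear case. Let $\xi_n$ denote a sum of $n$ independent fair signs.

**Proposition 1.** *Let $\psi=0$, $b=\ell=1$ and $\tilde\theta=0$. Then $\Pi_T(\alpha)=0$ whenever $\alpha T\ge\mathbb E|\xi_T|$, and in particular whenever $T\ge\alpha^{-2}$. For even $T$ the first condition is also necessary.*

*Proof.* Let $\Psi_t(s)=\mathbb E|s+\xi_{T-t}|$ and play $\theta_t=\frac12[\Psi_t(S_{t-1}+1)-\Psi_t(S_{t-1}-1)]$. Convexity gives $W_t\ge\Psi_t(S_t)-\Psi_0(0)$, so the regret is at most $\mathbb E|\xi_T|$. Every algorithm has exactly this expected regret against fair signs, hence $V_T=\mathbb E|\xi_T|\le\sqrt T$.

Since $\mathbb E[\xi_{T-t}\mid\xi_T]=(1-t/T)\xi_T$, Jensen's inequality gives $\Psi_t(S_t)\ge\Psi_t(0)\ge(1-t/T)V_T$. Thus $W_t\ge-tV_T/T$, which proves sufficiency. If $T$ is even and $\alpha T<V_T$, a conservative algorithm has regret at most $\alpha T$ when $S_T=0$. Its mean regret is $V_T$, so its maximal regret exceeds $V_T$ by a fixed positive amount. ∎

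From now on the losses are curved.

**Assumption 1.** *The function $\psi$ is $C^2$ on $\Theta$, with $\psi(0)=\psi'(0)=0$, $\psi''>0$, and $|\psi'|<1$ in the interior. Its* curvature profile
$$\kappa(\theta):=\frac{1-\psi'(\theta)^2}{\psi''(\theta)}$$
*has a maximum of order $k\in[1,\infty]$ at zero, in the following sense.*

- *If $k<\infty$, there are $a_1,a_2>0$ with $a_1|\theta|^k\le1-\kappa(\theta)\le a_2|\theta|^k$ on $\Theta$.*
- *If $k=\infty$, then $\kappa\le1$ on $\Theta$ and $\kappa=1$ near zero.*

The square loss $\frac12(\theta-y)^2$ with $y=\pm1$ corresponds to $\psi=\theta^2/2$, $b=1$, $\ell=1/2$, and has $\kappa=1-\theta^2$. The logistic loss $\ln(1+e^{-2y\theta})$ corresponds to $\psi=\ln\cosh\theta$, $\ell=\ln2$, and has $\kappa\equiv1$. Every finite $k$ occurs: take $b=1/2$ and $\psi'(\theta)=\tanh\int_0^\theta(1-|u|^k)^{-1}du$.

We set
$$\beta:=\max\psi'',\qquad\delta:=(\ln T)^{-1/k},\qquad\rho_T:=\ln(\delta\sqrt T),$$
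with $\delta=1$ if $k=\infty$. The positive constants $c,C$ may change from line to line. They, the $O(1)$ terms, and the meaning of "large $T$" depend only on the game and the default, and never on $\alpha$ or $T$.

## 4 The Price of Conservativeness

In this section $\tilde\theta=0$. We first prove an inequality that restricts every conservative algorithm, then describe an algorithm, and finally show that the two match.

### 4.1 The Ballot Inequality

A constraint at round $N$ alone lets a gambler risk its whole allowance $\epsilon N$. Under an anytime constraint, the adversary can stop as soon as the outcomes cease to look biased. Only about $\epsilon/h^2$ can then be staked on a bias of size $h$, however large $N$ is. Formally:

**Lemma 1.** *Let $y_1,\dots,y_N$ be independent fair signs. Let $(M_t)$ be a supermartingale in their filtration with $M_0=0$ and $M_t\ge-\epsilon t$ for all $t\le N$. If $M_N\ge F(S_N)$ for some function $F$, then for every $h\in(0,1)$,*
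$$h\,\mathbb E\big[F(S_N)^+(m_N-h)^+\big]\le\epsilon.$$

*Proof.* Let $\tau$ be the first $t\ge1$ with $S_t\le ht$, and let $\sigma=\min\{\tau,N\}$. Since $S_\sigma-h\sigma\ge-(1+h)$ and $\mathbb ES_\sigma=0$, we have $\mathbb E\sigma\le(1+h)/h$. Moreover, $M_\sigma\ge F(S_N)^+\mathbf 1\{\tau>N\}-\epsilon\sigma$. Optional stopping yields
$$\mathbb E\big[F(S_N)^+\mathbf 1\{\tau>N\}\big]\le\epsilon(1+h)/h.$$

It remains to prove the ballot bound $\mathbb P(\tau>N\mid S_N)\ge(m_N-h)^+/(1-h)$. Fix a sequence with $m_N>h$ and extend it periodically. Put $X_t=S_t-ht$ and $U_t=\min_{s\ge t}X_s$.

The increment $U_{t+1}-U_t$ is zero unless $X_s>X_t$ for all $s>t$, and in that case it is at most $X_{t+1}-X_t\le1-h$. Over one period these increments sum to $N(m_N-h)$. Hence at least $N(m_N-h)/(1-h)$ of the $N$ cyclic shifts of the sequence satisfy $\tau>N$. The law of the sequence given $S_N$ is invariant under cyclic shifts, which proves the bound. ∎

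We will apply the lemma to $e^{W_t}-1$. Since $(\operatorname{artanh}\psi')'=1/\kappa\ge1$, integration gives $\psi\ge\ln\cosh$. A fair sign $y$ thus satisfies $\mathbb Ee^{g_y(\theta)}=e^{-\psi(\theta)}\cosh\theta\le1$. Consequently, for every algorithm,
$$e^{W_t}\text{ is a supermartingale under fair signs.}\tag{2}$$

### 4.2 Description of the Algorithm

The building block is the following form of the Aggregating Algorithm [5,11]. We include its short proof.

**Lemma 2.** *Let $I\subseteq\Theta$ be a closed interval on which $\kappa\le\nu$, with $\nu>0$. Given strategies that play in $I$, with gains $W^i_t$ and a prior $w$, there is an algorithm that plays in $I$ and satisfies, for all $t$,*
$$W_t\ge\nu\ln\int e^{W_t^i/\nu}\,w(di)\ge\int W^i_t\,w(di).\tag{3}$$

*Proof.* Let $P$ be the law of the strategies' current plays under weights proportional to $e^{W^i_{t-1}/\nu}w(di)$. By telescoping, it suffices to find $\theta\in I$ with $g_y(\theta)\ge\nu\ln\int e^{g_y/\nu}dP$ for all $y\in[-1,1]$. The left side is affine in $y$ and the right side is convex, so only $y=\pm1$ matter.

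Put $A=e^{g_1/\nu}$, which is increasing, and $B=e^{g_{-1}/\nu}$. Then
$$\frac{dB}{dA}=-e^{-2u/\nu}\,\frac{1+\psi'(u)}{1-\psi'(u)},\qquad\frac{d}{du}\ln\Big|\frac{dB}{dA}\Big|=\frac2{\kappa(u)}-\frac2\nu\ge0.$$
So $B$ is a concave function of $A$. Choosing $\theta$ with $A(\theta)=\int A\,dP$ gives $B(\theta)\ge\int B\,dP$. The second inequality in (3) is Jensen's. ∎

**Algorithm 1**

1. Let $I_0=[0,b\delta]$. For each $j\ge1$ with $2^{j-1}\delta<1$, let $I_j=[2^{j-1}b\delta,\ \min\{2^jb\delta,b\}]$.
2. On each interval $I=\pm I_j$, aggregate the fixed parameters with $\nu_I=\max_I\kappa$. The prior gives mass $1/3$ to each endpoint and spreads $1/3$ uniformly.
3. Aggregate these algorithms with $\nu=1$, giving $\pm I_j$ a weight proportional to $8^{-j}$. Call the result $\mathcal A_T$.
4. Aggregate $\mathcal A_T$, with weight $w$, and the default, with weight $1-w$, again with $\nu=1$.

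The intervals far from zero can afford small weights because $\kappa$ is smaller there. The overall prior therefore has a small second moment, and this moment controls how much $\mathcal A_T$ can lose to the default.

**Lemma 3.** *For large $T$, all $t\le T$ and all $u\in\Theta$, the algorithm $\mathcal A_T$ satisfies*
$$W_t\ge-C\delta^2t\qquad\text{and}\qquad W_t(u)-W_t\le\rho_T+C-c|u|/\delta.$$

*Proof.* The overall prior $\bar P$ on $\Theta$ is symmetric. Applying (3) at both levels gives
$$W_t\ge\int W_t(u)\,d\bar P=-t\int\psi\,d\bar P\ge-Ct\sum_j8^{-j}4^j\delta^2,$$
which is the first claim.

For the second, let $u\in I=\pm I_j$ and let $u^*$ maximize $W_t(\cdot)$ over $I$. If $u^*$ is an endpoint, the algorithm of $I$ has regret at most $\ln3$ to it. Otherwise the derivative vanishes at $u^*$, so all points of $I$ within distance $T^{-1/2}$ of $u^*$ gain at least $W_t(u^*)-\beta/2$. These points have prior mass at least $\frac13\min\{1,(|I|\sqrt T)^{-1}\}$. Since $|I|\le2^jb\delta$, in both cases the regret to $u$ is at most $C+j\ln2+\nu_I\rho_T$.

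For $j\ge1$, Assumption 1 and $k\ge1$ give $\nu_I\le1-c2^j/\ln T$. Also, $\rho_T\ge\frac14\ln T$ for large $T$. Step 3 adds at most $j\ln8+C$. The total is therefore at most
$$\rho_T+C+j\ln16-c2^j,$$
where the case $j=0$ is absorbed in $C$. Half of the last term absorbs $j\ln16$ up to a constant, and $2^j\ge|u|/(b\delta)$ concludes the proof. ∎

Step 4 dilutes the risk. If a strategy has gain $W'_t\ge-\epsilon_0t$ and receives weight $w=\min\{1,\alpha\mu/\epsilon_0\}$, then (3) gives
$$W_t\ge wW'_t\ge-\alpha\mu t\qquad\text{and}\qquad W_t\ge W'_t-\ln^+\frac{\epsilon_0}{\alpha\mu}.\tag{4}$$

### 4.3 Analysis of the Price

We now show that no algorithm improves on Algorithm 1 by more than a constant.

**Theorem 1.** *Under Assumption 1, with $\tilde\theta=0$, we have $V_T=\rho_T+O(1)$. Moreover, for all $T\ge1/\alpha$,*
$$\Pi_T(\alpha)=\ln^+\frac1{\alpha(\ln T)^{2/k}}+O(1).$$

The proof converts a regret guarantee at round $T$ into a requirement on the gain at a much earlier round $N$, to which Lemma 1 applies. Let
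$$K(m)=\tfrac{1+m}2\ln(1+m)+\tfrac{1-m}2\ln(1-m),$$
so that $K''(m)=1/(1-m^2)$. We use the standard consequence of Stirling's formula that $\mathbb P(\xi_n=s)\ge(2n)^{-1/2}e^{-nK(s/n)}$ for every attainable $s$.

Near zero, $\varphi'$ is the inverse of $\psi'$, hence $(1-m^2)\varphi''(m)=\kappa(\varphi'(m))$. Fix a sufficiently small constant $r\le1/10$ and set
$$h:=r\delta,\qquad N:=\lceil2h^{-2}\ln T\rceil.$$
Then $N\le T$ for large $T$. For $|m|\le5h$ we have $|\varphi'(m)|\le Ch$, so Assumption 1 and two integrations give
$$(1-m^2)\varphi''(m)\ge1-\frac C{\ln T},\qquad\varphi(m)\ge K(m)-\frac{Ch^2}{\ln T}.\tag{5}$$

**Lemma 4.** *Let $T$ be large, and consider any algorithm with regret at most $R$ on all sign sequences. For a suitable constant $C_1$, define*
$$J:=\{2h\le m_N\le3h\},\qquad\Gamma:=NK(m_N)+\tfrac12\ln(T/N)-R-C_1.$$
*Then, for every integer $0\le n\le1/\delta$:*

*(a) $W_N\ge\Gamma$ on every sign sequence in $J$;*

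*(b) $\mathbb E[e^\Gamma\mathbf 1_J\mid y_1,\dots,y_n]\ge c\,e^{\rho_T-R}$ under fair signs;*

*(c) $W_n\ge\rho_T-R-C$ on every sign sequence.*

*Proof.* (a) Fix the first $N$ signs in $J$. Continue at random, drawing the sign $y_{t+1}$ with conditional mean $m_t$. Then $(m_t)_{t\ge N}$ is a martingale with increments $(y_{t+1}-m_t)/(t+1)$, each confined to an interval of length $2/(t+1)$. By the Azuma–Hoeffding inequality,
$$\mathbb P(|m_t-m_N|>h)\le2e^{-Nh^2/2}\le2/T.$$

The conditional expected gain of the algorithm in round $t+1$ is at most $\varphi(m_t)$. Writing $\mathbb E_t$ for the expectation given the first $t$ signs, we obtain
$$\mathbb E_t[R_{t+1}-R_t]\ge(t+1)\big(\mathbb E_t\varphi(m_{t+1})-\varphi(m_t)\big)\ge0.$$

Suppose that $|m_t|\le4h$. The increment of $m_t$ has conditional variance $(1-m_t^2)/(t+1)^2$ and size at most $2/N\le\min\{h,1/\ln T\}$. By (5), $(1-m_t^2)\varphi''\ge1-C/\ln T$ between $m_t$ and $m_{t+1}$. Taylor's theorem then bounds the middle expression from below by $(1-C/\ln T)/(2(t+1))$. Summing over $t$ gives
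$$R\ge\mathbb ER_T\ge R_N+\Big(1-\frac2T\Big)\Big(1-\frac C{\ln T}\Big)\sum_{t=N}^{T-1}\frac1{2(t+1)}\ge R_N+\frac12\ln\frac TN-C.$$
Finally, (5) gives $R_N\ge NK(m_N)-W_N-C$.

(b) The event $J$ allows at least $hN/4$ values $s$ of $S_N$. For each of them, let $m'=(s-S_n)/(N-n)$. Then $|m'-s/N|\le4n/N\le h$. Since $|K'|\le Ch$ on $[-4h,4h]$ and $nh\le1$,
$$(N-n)K(m')\le NK(s/N)+C.$$
So $s$ has conditional probability at least $cN^{-1/2}e^{-NK(s/N)}$, and it contributes at least $c\sqrt Te^{-R}/N$ to the expectation. The sum over $s$ is at least $ch\sqrt Te^{-R}$, which is a constant multiple of $e^{\rho_T-R}$.

(c) By (2) and (a), $e^{W_n}\ge\mathbb E[e^\Gamma\mathbf 1_J\mid y_1,\dots,y_n]$. Now use (b). ∎

*Proof of Theorem 1.* If $T$ is bounded, so is $1/\alpha$, and both claims are trivial. Let $T$ be large. Lemma 3 gives $V_T\le\rho_T+C$, and Lemma 4(c) with $n=0$ gives $V_T\ge\rho_T-C$. Lemma 3 and (4) give
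$$V_T(\alpha)\le\rho_T+\ln^+(\delta^2/\alpha)+C.$$

Conversely, take a conservative algorithm with regret at most $R$. By (2), $M_t=e^{W_t}-1$ is a supermartingale under fair signs, and $M_t\ge W_t\ge-\alpha\mu t$. Apply Lemma 1 with $F=e^\Gamma\mathbf 1_J-1$, which is admissible by Lemma 4(a). Since $m_N-h\ge h$ on $J$,
$$\alpha\mu\ge h^2\big(\mathbb E[e^\Gamma\mathbf 1_J]-\mathbb P(J)\big).$$
Hoeffding's inequality gives $\mathbb P(J)\le e^{-2Nh^2}\le T^{-4}\le\alpha$. Together with Lemma 4(b), this yields $c\,\delta^2e^{\rho_T-R}\le(\mu+1)\alpha$, that is,
$$R\ge\rho_T+\ln(\delta^2/\alpha)-C.$$
Combining this with $\Pi_T(\alpha)\ge0$ completes the proof. ∎

For finite $k$, the price falls to a constant only when $\ln T$ is of order $\alpha^{-k/2}$. For the logistic loss it remains $\ln(1/\alpha)+O(1)$ forever.

This persistence is due to the anytime requirement. If (1) were imposed only at $t=T$, every algorithm with regret at most $\alpha\mu T$ would satisfy it. The price would then be zero as soon as $\alpha\mu T>V_T$, which happens after $O(\alpha^{-1}\ln(e/\alpha))$ rounds.

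## 5 Exact Threshold and Other Defaults

This section sharpens Theorem 1 for the square loss, and then moves the default away from zero.

### 5.1 The Square Loss in Any Dimension

Let $\Theta$ be the unit ball of $\mathbb R^d$, let $\tilde\theta=0$, and let
$$f_t(\theta)=\tfrac12+\tfrac12\|\theta\|^2-\langle y_t,\theta\rangle,\qquad\|y_t\|\le1.$$
For unit vectors this is $\frac12\|\theta-y_t\|^2$, and the results below are unchanged if only unit vectors are allowed. The constraint is $W_t\ge-\alpha t/2$. Following [10], set $q_T=1/T$ and $q_{t-1}=q_t+q_t^2$. Define $\alpha_T:=(q_1+q_2)/2$.

**Theorem 2.** *In every dimension, $\Pi_T(\alpha)=0$ if and only if $\alpha\ge\alpha_T$. The sequence $\alpha_T$ is decreasing, with $\alpha_T\ge1/(2+\ln T)$ and $\alpha_T\ln T\to1$. Hence the price vanishes exactly from a horizon $T^*(\alpha)=e^{(1+o(1))/\alpha}$ onwards, where $o(1)$ refers to $\alpha\to0$. Moreover, for $T\ge1/\alpha$ and an absolute constant $C$,*
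$$\ln^+\frac{\alpha_T}\alpha-C\le\Pi_T(\alpha)\le\ln^+\frac{\alpha_T}\alpha.$$

*Proof.* The numbers $p_t=1/q_t$ satisfy $p_{t-1}=p_t-1+1/(p_t+1)$, so
$$p_t=t+\sum_{s=t+1}^T\frac1{p_s+1}.$$
This gives first $p_t\ge t$, then $p_t\le t+\ln T$, and then $p_1,p_2\ge\ln T-O(\ln\ln T)$. The estimates of $\alpha_T$ follow. Monotonicity holds because $(T+1)^{-1}+(T+1)^{-2}<T^{-1}$ and the recursion for $q_t$ is increasing.

The strategy of [10] plays $z_t=q_tS_{t-1}$, which has norm less than one. Expanding $\|S_t\|^2$ and telescoping shows that its gain is
$$W'_t=\frac{q_t}2\|S_t\|^2-\frac12\sum_{s\le t}q_s\|y_s\|^2.$$
Its regret is thus at most $\frac12\sum_sq_s$, with equality for unit vectors. Since $W'_1=0$ and $q_s$ is decreasing, $W'_t\ge-\alpha_Tt/2$ for all $t$.

Fix a unit vector $e$ and draw $y_t\in\{-e,e\}$ with conditional mean $z_t$. Every algorithm satisfies
$$\mathbb ER_T=\frac12\sum_sq_s+\frac12\sum_t\mathbb E\|\theta_t-z_t\|^2.\tag{6}$$
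So $V_T=\frac12\sum_sq_s$, and the price is zero if $\alpha\ge\alpha_T$.

Now let $\alpha<\alpha_T$. On the prefix $(e,-e)$ we have $W'_2=-\alpha_T$, whereas a conservative algorithm needs $W_2\ge-\alpha$. The gains are 2-Lipschitz, so after $y_1=e$,
$$\|\theta_1-z_1\|+\|\theta_2-z_2\|\ge(\alpha_T-\alpha)/2.$$
The event $y_1=e$ has probability $1/2$, so (6) gives $\Pi_T(\alpha)\ge(\alpha_T-\alpha)^2/32>0$.

On the line through $0$ and $z_t$, a round is a round of the one-dimensional game. Hence (4) applies to the strategy $(z_t)$ and gives the upper bound. For the lower bound, restrict the outcomes to $\pm e$. Projecting the plays onto the line spanned by $e$ can only increase the gains, and $V_T$ does not depend on $d$. Theorem 1 with $k=2$ concludes the proof. ∎

At the level $\alpha=0.01$ used in the experiments of [2], the linear game of Proposition 1 is free from $T=10^4$ onwards. The square loss keeps a positive price at least until $T=e^{98}$.

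### 5.2 A Default Away from the Centre

We return to one dimension and let $\tilde\theta\ne0$ be an interior point of $\Theta$. Let $\tilde{\mathbb P}$ be the law of independent signs with mean $\tilde m=\psi'(\tilde\theta)$, under which the default maximizes the expected gain. The one-round advantage of the parameter $0$ over the default is
$$x_y:=\psi(\tilde\theta)-y\tilde\theta.$$
Strict convexity gives $\tilde{\mathbb E}x_y<0$, while $x_1+x_{-1}>0$. Hence there is a unique $\lambda>0$ with $\tilde{\mathbb E}e^{\lambda x_y}=1$.

**Theorem 3.** *Under Assumption 1 with $k<\infty$, let $\tilde\theta\ne0$ be an interior point of $\Theta$. There is a constant $C_0$ such that, whenever $\ln T\ge C_0\alpha^{-k}$,*
$$\Pi_T(\alpha)=\frac1\lambda\ln\frac1\alpha+O(1).$$

*Proof.* Let $X_t=\sum_{s\le t}x_{y_s}$ and $Y_t=\tilde L_t-L_t=W_t+X_t$. The value $V_T=\rho_T+O(1)$ does not depend on the default. By the choice of $C_0$, we may assume that $\delta/\alpha$ is smaller than any given constant.

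**Lower bound.** Take a conservative algorithm with regret at most $R$, and let $n=\lfloor1/\delta\rfloor$. By Lemma 4(c), there is $B=R-\rho_T+C\ge0$ such that $Y_t\ge X_t-B$ for all $t\le n$. Conservativeness gives $Y_t\ge-\alpha\epsilon_ut$.

Let $\sigma$ be the first time at which $X_t$ leaves $[0,B+1)$, capped at $n$, and let $E=\{X_\sigma\ge B+1\}$. The walk has negative drift and $X_\sigma\ge-C$, so Wald's identity gives $\tilde{\mathbb E}\sigma\le C$. The process $Y_t$ is a $\tilde{\mathbb P}$-supermartingale, and $Y_\sigma\ge\mathbf 1_E-\alpha\epsilon_u\sigma$. Therefore
$$\tilde{\mathbb P}(E)\le C\alpha.$$

Let $\mathbb Q$ be the law under which each step is tilted by $e^{\lambda x_y}$. Under $\mathbb Q$ the walk has a positive drift $\gamma$, so it stays nonnegative forever with some constant probability $q>0$.

If $B+1\le\gamma n/2$, Chebyshev's inequality gives $\mathbb Q(X_n<B+1)\le q/2$, because $n$ is large. Hence $\mathbb Q(E)\ge q/2$. As $X_\sigma\le B+C$, changing the measure back gives $\tilde{\mathbb P}(E)\ge ce^{-\lambda B}$, and so
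$$B\ge\lambda^{-1}\ln(1/\alpha)-C.$$
If instead $B+1>\gamma n/2$, the same inequality holds because $n\ge1/\alpha$.

**Upper bound.** The algorithm first builds up a constant budget and then starts $\mathcal A_T$. Define
$$\Lambda=\max_{|y|\le1}e^{\lambda x_y},\qquad v=\tilde{\mathbb E}e^{2\lambda x_y}-1>0,\qquad H=\frac{\beta\Lambda^2}{2v},\qquad F(M)=M-HM^2.$$
Fix a constant $z\in(0,1)$ such that $4H\Lambda z\le1$ and $\tilde\theta\pm\Lambda z\in\Theta$. We claim that for every $M\in(0,z]$ there is $\theta\in\Theta$ with
$$g_y(\theta)-g_y(\tilde\theta)\ge D_y:=F(Me^{\lambda x_y})-F(M)\qquad\text{for all }y\in[-1,1].\tag{7}$$

The condition $4H\Lambda z\le1$ makes $D_y$ convex in $y$, so it suffices to treat $y=\pm1$. For these two values,
$$D_y=\tilde{\mathbb E}D_y+u(y-\tilde m)=-HvM^2+u(y-\tilde m),$$
where $u=(D_1-D_{-1})/2$ satisfies $|u|\le\Lambda M$. For $\theta=\tilde\theta+u$, the left side of (7) is at least $u(y-\tilde m)-\beta u^2/2$. The choice of $H$ proves the claim.

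Let $\epsilon=\alpha\mu$. Since $V_T(\alpha)$ is nonincreasing in $\alpha$, we may assume $\epsilon\le z$. It suffices to maintain $Y_t+\epsilon t\ge0$.

Put $M_t=\epsilon e^{\lambda X_t}$. In round $t$, play the parameter given by (7) for $M=M_{t-1}$. Stop at the first time $\sigma$ at which $M_\sigma>z$ or $\sigma\ge1+1/\epsilon$. For $1\le t\le\sigma$ we have $M_t\le\Lambda z$, so
$$Y_t\ge F(M_t)-F(\epsilon)\ge\tfrac34M_t-\epsilon.$$
Thus the constraint holds so far, and in either stopping case $Y_\sigma+\epsilon\sigma\ge z/2$. Furthermore,
$$W_\sigma=Y_\sigma-X_\sigma\ge-\epsilon-\lambda^{-1}\ln(\Lambda z/\epsilon)\ge-\lambda^{-1}\ln(1/\alpha)-C.$$

After round $\sigma$, use Lemma 2 with $\nu=1$ to aggregate the default, with weight $e^{-z/2}$, and a fresh copy of $\mathcal A_T$. Then $Y_t\ge Y_\sigma-z/2$ for $t\ge\sigma$, so the constraint continues to hold. By Lemma 3, for every comparator $u'\in\Theta$,
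$$W_T(u')-W_T\le W_\sigma(u')-W_\sigma+\rho_T+C-c|u'|/\delta.$$
Finally, $W_\sigma(u')\le\sigma|u'|\le c|u'|/\delta$, because $\sigma\le C/\alpha$ and $\delta/\alpha$ is small. The regret is therefore at most $\rho_T+\lambda^{-1}\ln(1/\alpha)+C$. ∎

For example, the square loss with $\tilde\theta=1/2$ gives the equation $\frac14e^{5\lambda/8}+\frac34e^{-3\lambda/8}=1$, so $\lambda\approx1.15$.

## 6 Conclusions

In the curved games studied here, the additive term of order $\alpha^{-2}$ in the bound of CP can be replaced by a logarithmic one, which we determined up to a constant. This smaller price is far more persistent than the price for linear losses. It fades only after exponentially many rounds when the default is the unique maximizer of the curvature profile. For small $\alpha$ it never fades if the profile is flat around the default, or if its unique maximizer lies elsewhere.

Two questions remain open. Apart from the square loss with a central default, our results are one-dimensional, and we do not know the right analogue of the profile in higher dimension. Our matching upper bounds also use the horizon, and the exact additional cost of not knowing it is undetermined.
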